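# Worst case losses of optimal shortfall hedges in incomplete financial market models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal hedge of a bounded claim can lose an unbounded amount. We determine how likely this is. Claims take values in $[0,B]$, and some martingale measure has a density varying by a factor at most $\kappa$. Prices are continuous or, in discrete time, of binomial type. The horizon, the number of assets and the non-traded factors are arbitrary. The loss function $l$ is any $C^1$ superlinear convex loss of at most exponential growth which is strictly convex where it increases. We obtain the worst case tail of the optimal trading loss from a plane construction with two rectangles of equal area. The formula is exact on an unbounded set of levels, and at all large levels when $1/l'$ is convex.

For $\kappa=1$ we draw two consequences. Every hedge is dominated, in the increasing convex order, by one whose trading loss exceeds $y$ with probability at most $e^{1-y/B}$, a bound which is optimal up to the factor $e$. An integral test decides for which $l$ the Monte Carlo variance of the optimally hedged position is bounded over these markets. For the entropic risk measure with parameter $\lambda$, this holds if and only if $\lambda B<3/2+\log 4$.

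**Keywords:** Shortfall risk measures, risk minimization, incomplete markets, sharp martingale inequalities, increasing convex order, Monte Carlo simulation.

## 1 Introduction

An investor who cannot replicate a claim has to choose which losses to keep. Shortfall criteria make this choice through a convex loss function $l$, see [9] and [19]. Frikha [10] minimizes the associated convex risk measure in discrete time, with no lower bound on the portfolio value. He proves that an optimal strategy exists, derives first order conditions, and estimates shortfall risk by a Robbins–Monro algorithm.

Without such a lower bound, an optimal strategy may replace a bounded liability by an unbounded one. This also affects the computation, because the asymptotic variance [10, (14)] involves $\mathbb E[l(R)^2]$, where $R$ is the residual loss, whereas optimality controls only $\mathbb E[l(R)]$. In [10, Tables 1 and 2], the confidence interval for the quartic loss is $\pm0.0007$ without hedging and about $\pm 0.02$ with dynamic hedging. These figures prove nothing, but they raise a question: how heavy a tail can optimal hedging create?

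For exponential utility, BMO and reverse Hölder estimates give some extra integrability, see [6], [11], [13] and [16]. Kramkov and Weston [15] transfer Muckenhoupt's condition to the dual optimizer for utilities with bounded relative risk aversion. These arguments do not identify the worst case tail.

For the quadratic loss the optimal hedge is a martingale transform, and sharp bounds go back to Burkholder [5]. Extremal examples for such bounds are the staircases of Faraco [7], see also [1], [4] and [14], which are bi-martingales in the sense of [2]. We borrow this type of example. We also borrow the idea of integrating elementary inequalities [18], here those attached to the quadrant functions of separate convexity [20]. In those works a scaling or translation invariance suggests the extremal staircase. A general loss function has no such invariance, and our main task is to find the staircase and prove it optimal without one.

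We make a theoretical and a computational contribution.

On the theoretical side, Theorem 2.3 associates with $l$, $B$ and $\kappa$ a function $w(x)<x$, and expresses the worst case tail through
$$\exp\Big(-\int^y\frac{dx}{x-w(x)}\Big).$$
Because $l$ is general, we can then remove the loss function from the statement. For $\kappa=1$, Theorem 2.4 gives one exponential bound which serves all risk measures that respect the increasing convex order.

On the computational side, also for $\kappa=1$, we characterize the loss functions for which $\mathbb E[l(R)^2]$ stays bounded. For the entropic risk measure beyond its threshold, we find the worst case rate of plain Monte Carlo evaluation.

Three restrictions should be kept in mind. Claims are bounded. The density condition covers driftless models but not the Black–Scholes model with a nonzero risk premium. The sharp bounds fail for general price jumps, for which Section 2.5 gives a counterexample and a weaker estimate.

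Section 2 contains the model and the tail bounds. Section 3 deals with simulation. Section 4 treats examples, including the spark spread market of [10]. The two main theorems are proved in the appendix.

## 2 Theoretical aspects of hedging losses

### 2.1 Problem formulation

A *market* consists of a filtered probability space with horizon $T$ and trivial $\mathcal F_0$, an adapted $\mathbb R^d$-valued price process $S$, and a measure $\mathbb Q$ under which $S$ is a local martingale. We assume that $d\mathbb P/d\mathbb Q$ is proportional to a random variable $\Gamma$ with $1\le\Gamma\le\kappa$. Thus the two measures agree up to a factor $\kappa$, and $\kappa=1$ means $\mathbb P=\mathbb Q$.

The market is *regular* in either of the following cases.

- **(C)** Time is continuous, the usual conditions hold, and $S$ is continuous.
- **(D)** Time is discrete and, for every $t$, the conditional law of $\Delta S_t$ given $\mathcal F_{t-1}$ is carried by affinely independent points.

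For $d=1$, (D) says that the price has at most two successors. In both cases the filtration may carry arbitrary non-traded risks.

A *hedge* is a stochastic integral $V=\theta\cdot S$ which is a $\mathbb Q$-submartingale. We count $V$ as a loss. The condition excludes doubling strategies. In discrete time it is no restriction, since a martingale transform whose terminal value has an integrable positive part is a martingale [12].

The *liability* $H$ is $\mathcal F_T$-measurable, with $0\le H\le B$. It corresponds to $-H$ in [10]. We exclude the trivial case $B=0$, $\kappa=1$.

**Assumption 2.1.** *The function $l:\mathbb R\to\mathbb R_+$ is convex, non-decreasing and $C^1$. Its derivative is strictly increasing on $\{l'>0\}=(x_-,\infty)$, where $x_-\ge-\infty$, tends to $+\infty$, and satisfies $l'\le C(1+l)$.*

This assumption is in force throughout. It covers $e^{\lambda x}$ and $x_+^p$ for $p>1$, and it implies
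$$1+l(x+c)\le e^{Cc}(1+l(x)),\qquad c\ge0. \tag{1}$$

Given $x_0>x_-$, the minimal shortfall risk is
$$\xi^*=\inf\{\xi:\ \mathbb E[l(H+V_T-\xi)]\le l(x_0)\text{ for some hedge }V\}.$$
An *optimal shortfall hedge* satisfies this inequality at $\xi^*$. Following [10], we first fix $\xi$ and consider
$$\inf_V\ \mathbb E[l(H+V_T-\xi)]. \tag{$P_\xi$}$$
An optimal shortfall hedge solves $(P_{\xi^*})$ with value $l(x_0)$. Otherwise (1) and dominated convergence would allow us to lower $\xi^*$. When $\kappa=1$, the choice $V=0$ and Jensen's inequality give
$$x_0-B\le-\xi^*\le x_0. \tag{2}$$

### 2.2 A stopping inequality

Let $V$ solve $(P_\xi)$. We set
$$X_t=V_t-\xi,\quad X=X_T,\quad R=H+X,\quad Z=\Gamma\, l'(R),\quad Z_t=\mathbb E_{\mathbb Q}[Z|\mathcal F_t].$$
The variable $Z$ is integrable by Assumption 2.1. The point $(X,Z)$ lies in the *band*
$$a(X)\le Z\le b(X),\qquad a(x):=l'(x),\quad b(x):=\kappa\, l'(x+B). \tag{3}$$

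**Lemma 2.1.** *(i) For every stopping time $\tau\le T$, $Z(X-X_\tau)$ is integrable and $\mathbb E_{\mathbb Q}[Z(X-X_\tau)]\le0$.*

*(ii) If the market is regular, then for all $u\ge-\xi$ and $v\ge0$,*
$$\mathbb E_{\mathbb Q}\big[(X-u)(Z-v)\,\mathbf 1_{\{X\ge u\text{ or }Z\ge v\}}\big]\le0. \tag{4}$$

*Proof.* (i) By Jensen's inequality and (1), $l(B+X_\tau)$ is integrable. For $0<\varepsilon\le1$, the process $(1-\varepsilon)V+\varepsilon V^\tau$ is a hedge. Hence the quotients
$$\Gamma\,[\,l(R+\varepsilon(X_\tau-X))-l(R)\,]/\varepsilon$$
have non-negative $\mathbb Q$-mean. They are integrable at $\varepsilon=1$ and decrease to $Z(X_\tau-X)$ as $\varepsilon\downarrow0$. Monotone convergence gives (i).

(ii) In case (D), insert the dates $t-\frac12$, with $\mathcal F_{t-1/2}=\mathcal F_{t-1}\vee\sigma(S_t)$ and $X_{t-1/2}=X_t$. Let $Y$ be bounded and $\mathcal F_{t-1/2}$-measurable, with $\mathbb E_{\mathbb Q}[Y|\mathcal F_{t-1}]=0$. By affine independence, $Y=\theta\cdot\Delta S_t$ for some $\mathcal F_{t-1}$-measurable $\theta$. Perturbing $V_T$ by $\pm\varepsilon Y$ and using (1), we get $\mathbb E_{\mathbb Q}[ZY]=0$. Hence $Z_{t-1/2}=Z_{t-1}$.

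On the refined time scale, the two processes therefore never move together. Part (i) remains valid there, because $X_\tau=X_{\lceil\tau\rceil}$.

In both cases, let $A$ be the event that $X_t\ge u$ or $Z_t\ge v$ at some time. Let $\tau$ be the first such time, with $\tau=T$ off $A$. On $A$ we have
$$(X_\tau-u)(Z_\tau-v)\le0.$$
Indeed, in case (C), or if $\tau=0$, we have $X_\tau\le u$, so either $X_\tau=u$ or $Z_\tau\ge v$. In the remaining case, the coordinate which did not move at $\tau$ is still below its threshold.

Now write
$$(X-u)(Z-v)\mathbf 1_A=Z(X-X_\tau)-v(X-X_\tau)+(X_\tau-u)(Z-v)\mathbf 1_A .$$
All terms are integrable, by (i) applied at $0$ and at $\tau$. Each term on the right has non-positive mean: the first by (i), the second by the submartingale property, and the third by conditioning on $\mathcal F_\tau$. Finally, $A$ contains the event in (4), and $(X-u)(Z-v)>0$ on the rest of $A$. □

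### 2.3 The worst case tail

Fix $x>x_-$ and $z\in[a(x),b(x)]$. Consider the rectangles with sides parallel to the axes which lie in the band and have a vertex at $(x,z)$. The largest ones to the south-east and to the north-west have areas
$$A_a(x,z)=\max_{s\in\mathbb R}\,(s-x)(z-a(s)),\qquad A_b(x,z)=\max_{s\in\mathbb R}\,(x-s)(b(s)-z).$$
Up to the term $xz$, these are the Fitzpatrick functions [8] of $a$ and $b$. We choose $z$ so that the two areas agree.

The next lemma uses only the following facts: $a$ and $b$ are continuous and non-decreasing, $a(+\infty)=+\infty$, and $b(-\infty)<a(x)<b(x)$ for $x>x_-$.

**Lemma 2.2.** *For $x>x_-$ there is a unique $z(x)\in(a(x),b(x))$ such that*
$$A_a(x,z(x))=A_b(x,z(x))=:k(x)>0.$$
*Let $u(x)>x$ and $w(x)<x$ be the largest maximizers in $A_a$ and $A_b$ respectively, and set $v(x)=b(w(x))$. Then $z$ is increasing, $z$ and $k$ are locally Lipschitz, $u$ and $w$ are non-decreasing, and $w$ is right-continuous. The widths $u-x$ and $x-w$ are locally bounded away from zero. Almost everywhere,*
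$$z'=\frac{v-z}{u-x},\qquad \frac{k'}{k}=\frac1{x-w}-\frac1{u-x}. \tag{5}$$

*Proof.* Both maxima are attained and are continuous in $z$. On $[a(x),b(x)]$, the first increases strictly from $0$ and the second decreases strictly to $0$. This defines $z(x)$.

Let $x_1<x_2$, and use subscripts for values at these points. If $z_2\le z_1$, testing $A_a(x_1,z_1)$ with $u_2$ gives $k_1>k_2$, while testing $A_b(x_2,z_2)$ with $w_1$ gives $k_2>k_1$. Hence $z_2>z_1$.

Exchanging $u_1$ and $u_2$ in the two maximization problems and adding gives
$$(u_2-u_1)(z_2-z_1)+(a(u_2)-a(u_1))(x_2-x_1)\ge0.$$
So $u_2\ge u_1$. The same computation with $b$ gives $w_2\ge w_1$.

The function $\max(A_a,A_b)$ is positive and lower semicontinuous on the part of the band where $x>x_-$. Hence $k$ is locally bounded away from zero. So are the two widths, since the heights are locally bounded. Testing with $u_1$ and $w_2$ yields
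$$(u_1-x_1)\Delta z-(z_2-a(u_1))\Delta x\ \le\ \Delta k\ \le\ (v_2-z_1)\Delta x-(x_2-w_2)\Delta z .$$
It follows that $z$, and then $k$, are locally Lipschitz. In particular $w(x+)$ is a maximizer at $x$, so it equals $w(x)$.

Let $z$ and $k$ be differentiable at $x$. The function
$$r\mapsto k(r)-(u(x)-r)\big(z(r)-a(u(x))\big)$$
is non-negative and vanishes at $x$. Therefore $k'=(u-x)z'-k/(u-x)$. In the same way $k'=k/(x-w)-(x-w)z'$. Since $k=(x-w)(v-z)$, these two equations give (5). □

Assume that $-\xi>x_-$. Define
$$G(y)=\exp\Big(-\int_{-\xi}^{y}\frac{dx}{x-w(x)}\Big)\quad\text{for }y\ge-\xi, \tag{6}$$
and $G(y)=1$ for $y<-\xi$. This is the probability that a Brownian motion started at $-\xi$ reaches $y$ before it falls to the level $w$ of its running maximum, as in [3].

Let $\Pi(y)$ be the supremum of $\mathbb Q(V_T-\xi\ge y)$ over all regular markets with constant $\kappa$, all liabilities with values in $[0,B]$, and all solutions $V$ of $(P_\xi)$. Our main result is proved in appendix 5.1.

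**Theorem 2.3.** *Suppose that Assumption 2.1 holds and that $-\xi>x_-$.*

*(i) If $x\ge-\xi$ and $y$ is defined by $l'(y)=v(x)$, then*
$$\Pi(y)=\frac{x-w(x)}{y-w(x)}\;G(x).$$

*(ii) The levels $y$ in (i) form an unbounded set. If $1/l'$ is convex on $(x_-,\infty)$, they fill a half-line.*

*(iii) For every $y\ge-\xi$, define $y^\flat$ by $b(y^\flat)=l'(y)$. Then*
$$G(y)\le\Pi(y)\le G(y^\flat).$$
*When $\kappa=1$, $y^\flat=y-B$.*

*The lower bounds are approached in finite markets of type (D) with one asset and a unique optimal terminal loss.*

### 2.4 A bound for all risk measures

Let $\kappa=1$. From $a(u)<z<b(x)$ and $a(x)<z<b(w)$ we obtain
$$u(x)-x<B,\qquad x-w(x)<B. \tag{7}$$
So $G$ decays at rate at least $1/B$, whatever the loss function. This leads to a statement in which no loss function appears.

We say that a hedge $V$ *dominates* a hedge $V'$ if
$$\mathbb E[(H+V_T-r)_+]\le\mathbb E[(H+V'_T-r)_+]\quad\text{for all }r\in\mathbb R.$$
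This is the increasing convex order between the two hedged positions.

**Theorem 2.4.** *Consider a regular market with $\kappa=1$, and let $0\le H\le B$.*

*(i) Every hedge is dominated by a hedge $V$ which is a square integrable martingale and satisfies*
$$\mathbb P(V_T\ge y)\le e^{1-y/B},\qquad \mathbb P(V_T\le-y)\le e^{1-y/B},\qquad y\ge0. \tag{8}$$

*(ii) Every optimal shortfall hedge satisfies the first inequality in (8).*

*Conversely, for all $y>0$ and $\varepsilon>0$, there are such a market, such a liability, and a hedge $V$ with $\mathbb P(V_T\ge y)\ge e^{-y/B}-\varepsilon$ which is dominated by no hedge with a different terminal value.*

The proof is in appendix 5.2.

**Remark 2.1.** Take a risk measure which respects the increasing convex order and is convex and lower semicontinuous on $L^2$, for instance the Conditional Value-at-Risk. By (i), it has a minimizing sequence of hedges bounded in $L^2$, and hence a minimizer. Applying (i) again gives a minimizer satisfying (8).

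### 2.5 General price jumps

Regularity cannot simply be dropped. Take one period, $\kappa=1$, $l(x)=e^x$, $\Delta S\in\{-B/4,B/4,n\}$ and $H=B\mathbf 1_{\{\Delta S<0\}}$. For large $n$, the equations
$$\mathbb E[\Delta S]=\mathbb E[\Delta S\,e^{H+\Delta S}]=0$$
define positive probabilities, with $\mathbb P(\Delta S=n)$ of order $e^{-n}/n$. Then $V=\Delta S$ is optimal. It violates (8) when $B<1$, and $\mathbb E[l(R)^r]$ is unbounded in $n$ for every $r>1$.

An exponential bound survives under a uniform non-degeneracy condition, which allows continuous conditional laws.

**Proposition 2.5.** *Let time be discrete and $\kappa=1$. Suppose that*
$$\theta\cdot\Delta S_t\le K\,\mathbb E[(\theta\cdot\Delta S_t)_+|\mathcal F_{t-1}]\quad a.s.$$
*for all $t$ and all $\mathcal F_{t-1}$-measurable $\theta$. Then every optimal shortfall hedge satisfies $\mathbb P(V_T>y)\le e^{1-y/c}$ for $y\ge0$, where $c=(e+K)B$.*

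*Proof.* Work conditionally on $\mathcal F_t$, and put $D=V_T-V_t$ and $f(r)=\mathbb E[D\mathbf 1_{\{R>r\}}]$. We have $\mathbb E[D]=0$. Lemma 2.1(i) gives $\int f\,dl'=\mathbb E[D\,l'(R)]\le0$.

If $r\ge X_t+B$, then $D>0$ on $\{R>r\}$. If $r\le X_t$, then $D\le0$ on $\{R\le r\}$. In both cases $f(r)\ge0$. For the remaining $r$, we have $D\mathbf 1_{\{R>r\}}\ge D_+-B$. Consequently
$$\mathbb E[D_+|\mathcal F_t]\le B\quad\text{on }\{X_t+B>x_-\}. \tag{9}$$

On this event, Jensen's inequality and the hypothesis give $\Delta V_{t+1}\le KB$. Off this event, stopping attains $\inf l$. Optimality then forces $R\le x_-$, and so $V_{t+1}\le B$ by (2).

Let $\tau_0=0$, and for $j\ge1$ let $\tau_j$ be the first time at which $V>jc-KB$. Then $0\le V_{\tau_j}\le jc$, so (9) applies at $\tau_j$. Reaching $\tau_{j+1}$ requires a further rise of $eB$. By Doob's inequality this has conditional probability at most $1/e$. Hence $\mathbb P(V_T>jc)\le e^{-j}$. □

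## 3 Computational aspects of hedging losses

In this section $\kappa=1$.

### 3.1 An integral test for the variance

Fix $l$, $B$ and $x_0$. Define $G$ by (6), with $x_0$ in place of $-\xi$. Suprema are taken over regular markets, liabilities in $[0,B]$ and optimal shortfall hedges, and $R=H+V_T-\xi^*$.

**Proposition 3.1.** *There are $c,C>0$ such that*
$$c\,G(y)\le\sup\mathbb P(R\ge y)\le C\,G(y-2B),\qquad y\ge x_0.$$
*For every $r\ge1$,*
$$\sup\mathbb E[l(R)^r]<\infty\iff\int_{x_0}^\infty l(y)^r\,G(y)\,dy<\infty .$$

*Proof.* Use inequality (14) of the appendix with $x_*=x_0$. By (2) and Lemma 2.1(i),
$$\mathbb E[\Phi_{x_0}(X,Z)]\le1+Bz(x_0)/k(x_0).$$
Since $R\le X+B$, this gives the upper tail bound. Together with (1), it shows that convergence of the integral is sufficient.

For the converse, fix $x'$ with $\max(x_-,x_0-B)<x'<x_0$. Take a staircase market of appendix 5.1 with $\xi=-x'$. Its optimal value lies in $[l(x'),l(x'+B)]$.

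Precede it by a non-traded coin toss. With probability $\pi$ the staircase is run. Otherwise prices are frozen and $H$ equals a constant. For a small $\pi>0$ independent of the staircase, this constant can be chosen in $[0,B]$ so that the total value is $l(x_0)$. Since $\mathbb E[Z]>0$, convexity shows that any smaller $\xi$ has a larger value. Thus $\xi=\xi^*$, and the lower tail bound follows.

Now let the partition contain all integers $j$ between $x_0$ and its endpoint. Once the corner $(u(j),v(j))$ is reached, every possible terminal value of $R$ exceeds $j$, by (7). By (15), (16) and (7), a fine partition gives $\mathbb P(R\ge j)\ge cG(j+B)$ for all these $j$ in one market.

Bounded moments therefore imply
$$\sum_{j\ge x_0}\big(l(j)^r-l(j-1)^r\big)G(j+B)<\infty.$$
Since $G(y+1)\le e^{-1/B}G(y)$ for $y\ge x_0$, summation by parts and (1) show that the integral converges. □

### 3.2 The entropic risk measure

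Let $l(x)=e^{\lambda x}$. Define $q>1$ and $p>1$ by
$$q-\frac1q+2\log q=\lambda B,\qquad \frac1p+\frac1q=1. \tag{10}$$

Write $\delta=\lambda(u-x)$ and $\omega=\lambda(x-w)$. The first order conditions for the two rectangles read
$$z=(1+\delta)a(u)=(1-\omega)b(w).$$
Equality of the areas reads $\delta^2/(1+\delta)=\omega^2/(1-\omega)$, that is, $1+\delta=1/(1-\omega)$. Since $b(w)/a(u)=e^{\lambda B-\delta-\omega}$, this common value solves (10). Hence $x-w=1/(\lambda p)$.

The solutions of $(P_\xi)$ do not depend on $\xi$, and Theorem 2.3 gives
$$\sup\mathbb P(V_T\ge y)=\frac{e^{p\lambda B-1}}{p\lambda B}\;e^{-p\lambda y},\qquad y\ge B-\frac1{\lambda p}. \tag{11}$$

Here the denominator in the asymptotic variance [10, (14)] is constant. By Proposition 3.1, this variance is bounded over regular markets if and only if $p>2$, that is,
$$\lambda B<\tfrac32+\log4 .$$

Beyond this threshold the Monte Carlo rate deteriorates, and a suboptimal hedge does not repair it. Let $J(V)=\mathbb E[e^{\lambda(H+V_T)}]$, let $J^*$ be its infimum, and let $J_n(V)$ be the empirical mean over $n$ independent paths.

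**Proposition 3.2.** *Suppose that $q>2$. There are $c,C>0$, depending only on $\lambda B$, with the following properties. In every regular market, an optimal hedge satisfies*
$$\mathbb E|J_n(V)-J^*|\le Cn^{-1/q}.$$
*For every large $n$, there are a regular market and a liability in $[0,B]$ such that every hedge $V'$ satisfies*
$$J(V')-J^*+\mathbb E|J_n(V')-J(V')|\ \ge\ c\,n^{-1/q}.$$

*Proof.* By scaling, take $\lambda=1$, and put $Z=e^{H+V_T}$. By (11), $\mathbb P(Z\ge t)\le Ct^{-p}$ with $1<p<2$. Truncating at $t=n^{1/p}$ bounds the error by
$$\big(\mathbb E[(Z\wedge t)^2]/n\big)^{1/2}+2\,\mathbb E[(Z-t)_+]\le Cn^{-1/q}.$$

The staircases which approach (11) provide a finite market with an atom $A$ such that $c/n\le\mathbb P(A)\le1/(2n)$ and $Z\ge cn^{1/p}$ on $A$. Put $Z'=e^{H+V'_T}$. The first order condition gives
$$J(V')-J^*=\mathbb E[Z'-Z-Z\log(Z'/Z)],$$
and the integrand is non-negative.

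If $Z'\le Z/2$ on $A$, this is at least $cn^{-1/q}$. So we may assume that $Z'>Z/2$ on $A$, and also that $J(V')\le e^B+1$. With probability at least $1/2$, no sample falls in $A$. Given this event, the mean of $J_n(V')$ lies below $J(V')$ by at least
$$\mathbb P(A)\big(Z'|_A-J(V')\big)\ge cn^{-1/q}.\qquad\square$$

## 4 Examples

### 4.1 Other loss functions

**Asymptotically regular losses.** Let $\kappa=1$. Suppose that $l$ is $C^2$ with $l''>0$ for large $x$, and that $l''(x+s)/l''(x)\to e^{\lambda s}$ locally uniformly in $s$, for some $\lambda\ge0$.

The construction of Lemma 2.2 is invariant under increasing affine changes of the vertical coordinate. By (7), it involves the band only over $[x-B,x+B]$. After rescaling, the band converges to the exponential one, or to a straight strip if $\lambda=0$. In both limits the two rectangles are unique.

Hence $x-w(x)\to1/(\lambda p)$ if $\lambda>0$, and $x-w(x)\to B/4$ if $\lambda=0$. In particular, the three power losses used in [10] all have the worst case tail $\exp(-(4+o(1))y/B)$.

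**Power losses with a risk premium.** Let $l(x)=x_+^p$ with $p>1$, and take $B=0$, $\kappa>1$ and $\xi<0$. By homogeneity, $x-w=x/\gamma$ for a constant $\gamma$. So $\Pi(y)$ is a constant multiple of $y^{-\gamma}$ for large $y$.

The first order conditions and (5) give
$$z=\frac{\gamma-p}{\gamma-1}\,b(w),\qquad u-x=\frac{x}{\gamma-p},\qquad z=\frac{\gamma}{\gamma-p+1}\,a(u).$$
Therefore $\gamma>p$ solves
$$\kappa=\Big(\frac{\gamma}{\gamma-p}\Big)^p\Big(\frac{\gamma-p+1}{\gamma-1}\Big)^{p-2}.$$
For $p=2$ we find $\gamma=2\sqrt\kappa/(\sqrt\kappa-1)$, the critical exponent for planar elliptic equations in [1] and [7].

### 4.2 A digital spark spread

Heavy tails also occur for an ordinary contract. Take the market of [10, Section 4.1]. The electricity and gas prices $S^e$ and $S^g$ are driftless geometric Brownian motions with volatilities $\sigma_e,\sigma_g$, driven by independent $W^e,W^g$. Only gas is traded.

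The investor holds an option paying $B$ if $S^e_T>hS^g_T$, where $h>0$, and uses $l(x)=e^{\lambda x}$. Up to cash, $H=B\mathbf 1_{\{S^e_T\le hS^g_T\}}$. Put
$$\varrho=\frac{\sigma_g}{\sqrt{\sigma_e^2+\sigma_g^2}},\qquad\eta=1-\varrho^2,\qquad r^*=\frac12+\frac1{2\varrho}\sqrt{1+\frac{4\pi^2}{\eta\lambda^2B^2}} .$$

**Proposition 4.1.** *With continuous trading, the optimal hedge satisfies $\mathbb E[e^{r\lambda(H+V_T)}]<\infty$ for $1\le r<r^*$, and not for $r\ge r^*$. If $V^N$ is optimal for $N$ equally spaced trading dates and $r\ge r^*$, then $\mathbb E[e^{r\lambda(H+V^N_T)}]\to\infty$ as $N\to\infty$.*

For the values $\sigma_g=0.4$ and $\sigma_e=0.8$ used in [10], the variance thus diverges with $N$ as soon as $\lambda B\ge5\pi/2$.

*Proof.* Take $\lambda=1$. The liability is a non-decreasing function of $W_T$, where $W=\varrho W^g-\sqrt\eta\,W^e$. As in [17], set
$$Y_t=\eta^{-1}\log\mathbb E[e^{\eta H}|\mathcal F_t]\in[0,B].$$
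Then $dY=\zeta\,dW-\frac12\eta\zeta^2dt$, with $\zeta\ge0$ continuous on $[0,T)$.

Let $V=-\int\varrho\zeta\,dW^g$. The process $Z=e^{V+Y}$ is a positive local martingale orthogonal to $W^g$. Since $V$ is bounded above by the integrable variable $\log\sup_tZ_t$, it is a hedge.

If $J(V')<\infty$, then $e^{V'+Y}=Ze^{V'-V}$ is a local submartingale dominated by the submartingale $e^{B+V'}$. Hence $J(V')\ge Z_0\ge J(V)$. So $V$ is optimal and $Z$ is a martingale.

By Itô's formula, $Z^r\phi(Y)$ is a local martingale for
$$\phi(y)=e^{-\eta(r-1/2)y}\cos\big(\nu(y-B/2)\big),\qquad \nu^2=\eta r(r-1)-\eta^2(r-\tfrac12)^2 .$$
For $r$ slightly below $r^*$ we have $0<\nu<\pi/B$. Then $\phi>0$ on $[0,B]$, and so $Z_T\in L^r$.

For $r=r^*$ we have $\nu=\pi/B$. The local martingale starts from a positive value and ends at zero, because $Y_T\in\{0,B\}$. By Doob's maximal inequality, this rules out $Z_T\in L^{r^*}$.

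It remains to pass to discrete time. The hedge $V$ is long in gas. Let $\tau_m$ be the first time at which $|V|$, the position or $S^g$ reaches $m$, capped at $T-1/m$. Since $e^V\le Z$, we have $J(V^{\tau_m})\to J^*$.

Sample the stopped position on the grid, and close it if the resulting loss exceeds $m+1$ at a trading date. A long position loses at most its value, so the total loss is at most $m+1+m^2$. It converges in probability to $V_{\tau_m}$ as $N\to\infty$. Hence $J(V^N)\to J^*$.

Finally, $J((V^N+V)/2)\ge J^*$ gives
$$\mathbb E\big[(e^{(H+V^N_T)/2}-e^{(H+V_T)/2})^2\big]\le J(V^N)-J^*\to0,$$
and Fatou's lemma completes the proof. □

## 5 Appendix

### 5.1 Proof of Theorem 2.3

For use in Section 3.1, we let the integral in (6) start at any point $x_*\ge-\xi$ with $x_*>x_-$. In the theorem, $x_*=-\xi$.

**Step 1: a family of bi-affine functions.** For $x\ge x_*$, set $m(x)=1/(G(x)k(x))$ and
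$$\Phi_x(s,t)=m(x)\big[k(x)+(s-x)(t-z(x))\big].$$

This function is non-negative on the band $a(s)\le t\le b(s)$. Indeed, $(s-x)(z-t)$ is at most $A_a(x,z)=k$ if $s\ge x$, and at most $A_b(x,z)=k$ if $s\le x$. It vanishes at $(u,a(u))$ and at $(w,v)$. Its zero set is thus a hyperbola whose branches touch the two sides of the band. Moreover,
$$\Phi_x(y,v(x))=\frac{y-w(x)}{(x-w(x))\,G(x)}. \tag{12}$$

By Lemma 2.2, $x\mapsto\Phi_x(s,t)$ is locally Lipschitz. From (5) and (6), almost everywhere,
$$m'=\frac{m}{u-x}>0,\qquad (mk)'=m(v-z),\qquad mz'=m'(v-z).$$
Substituting these relations, we find that the derivative factorizes:
$$\partial_x\Phi_x(s,t)=m'(x)\,(s-u(x))\,(t-v(x)). \tag{13}$$

**Step 2: the upper bound.** Fix $x\ge x_*$. Since $u$ and $v$ are non-decreasing, the set of $r\in[x_*,x]$ such that $X\ge u(r)$ or $Z\ge v(r)$ is an initial interval. Let $\sigma$ be its right endpoint, with $\sigma=x_*$ if it is empty. By (13),
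$$\Phi_\sigma(X,Z)=\Phi_{x_*}(X,Z)+\int_{x_*}^xm'(r)(X-u(r))(Z-v(r))\mathbf 1_{\{X\ge u(r)\text{ or }Z\ge v(r)\}}\,dr .$$
The variables $X$, $Z$ and $XZ$ are integrable. Fubini's theorem and (4) give
$$\mathbb E_{\mathbb Q}[\Phi_\sigma(X,Z)]\le\mathbb E_{\mathbb Q}[\Phi_{x_*}(X,Z)].$$

Let $a(y)\ge v(x)$. Then $y>u(x)$, since $a(u)<z<v$. On $\{X\ge y\}$ we have $Z\ge v(x)$ by (3). Hence $\sigma=x$ and $\Phi_x(X,Z)\ge\Phi_x(y,v(x))$ on this event. Elsewhere $\Phi_\sigma(X,Z)\ge0$. By (12),
$$\mathbb Q(X\ge y)\le\frac{x-w(x)}{y-w(x)}\,G(x)\ \mathbb E_{\mathbb Q}[\Phi_{x_*}(X,Z)]. \tag{14}$$

From now on $x_*=-\xi$. The last expectation is then at most $1$, because $\mathbb E_{\mathbb Q}[ZV_T]\le0\le\mathbb E_{\mathbb Q}[V_T]$. This proves the upper bound in (i). The upper bound in (iii) is trivial if $y^\flat<-\xi$. Otherwise take $x=y^\flat$, which is allowed since $v(x)\le b(x)=a(y)$.

**Step 3: from martingales to markets.** Let $(X_t,Z_t)$ be a $\mathbb Q$-martingale on a finite binary tree, with $X_0=-\xi$. Suppose that only one coordinate moves at each node, and that the terminal values lie in the band, with $Z_T>0$.

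At each leaf choose $H\in[0,B]$ and $\Gamma\in[1,\kappa]$ such that $Z_T=\Gamma l'(H+X_T)$. We take $(H,\Gamma)=(0,1)$ on the graph of $a$ and $(B,\kappa)$ on the graph of $b$. Let $d\mathbb P$ be proportional to $\Gamma\,d\mathbb Q$, and let $S$ equal $X$ plus a constant.

This market is of type (D). Since the coordinates never move together, $\mathbb E_{\mathbb Q}[Z_TV'_T]=0$ for every hedge $V'$. The tangent inequality for $l$ then shows that $V=X-X_0$ solves $(P_\xi)$. Its terminal value is the unique optimal one, because $H+X_T>x_-$.

**Step 4: the staircase.** Take a partition $-\xi=r_0<\dots<r_n=x$. Write $u_i,w_i,v_i,m_i,\Phi_i$ for the values at $r_i$. For a small mesh, $w_i<r_i<u_{i-1}$.

Start at $(r_0,v_0)$ and move to $(u_0,v_0)$ or $(w_0,v_0)$. Then, for $i=1,\dots,n$, make two moves:

- from $(u_{i-1},v_{i-1})$ to $(u_{i-1},v_i)$ or $(u_{i-1},a(u_{i-1}))$;
- from $(u_{i-1},v_i)$ to $(u_i,v_i)$ or $(w_i,v_i)$.

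The process stops whenever the second alternative occurs. The probabilities are fixed by the martingale property.

Along the $i$-th vertical move, $\Phi_{i-1}$ is affine and vanishes at the stopping point. The same is true of $\Phi_i$ along the horizontal move at height $v_i$. Each probability of continuing is therefore the ratio of the values of that function before and after the move. Since $\Phi_0(r_0,v_0)=1$, the probability of reaching $(u_j,v_j)$ is
$$\frac1{\Phi_j(u_j,v_j)}\ \prod_{i=1}^j\frac{\Phi_i(u_{i-1},v_i)}{\Phi_{i-1}(u_{i-1},v_i)}. \tag{15}$$

Each denominator in the product is at least $1$. By (13), the $i$-th factor differs from $1$ by at most
$$(m_i-m_{i-1})(u_i-u_{i-1})(v_i-v_{i-1}).$$
The function $m$ is continuous, and $u$ and $v$ are monotone. So the sum of these errors tends to zero with the mesh, even when $u$ and $v$ jump. The product tends to $1$, uniformly in $j$.

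Let $y\ge u(x)$ satisfy $a(y)\le v(x)$. If $x=-\xi$, it is enough that $y\ge x$ and $a(y)\le v(x)$. Replace $u_n$ by $y$ in the last move. Step 3 applies, and $\mathbb Q(X_T=y)$ is at least a quantity tending to $1/\Phi_x(y,v(x))$. By (12), this proves the lower bound in (i).

Since $w$ is non-decreasing, for $y\ge x$ we also have
$$\frac1{\Phi_x(y,v(x))}=G(x)\exp\Big(-\int_x^y\frac{dr}{r-w(x)}\Big)\ge G(y). \tag{16}$$
Given any $y\ge-\xi$, let $x=\inf\{r\ge-\xi:v(r)\ge a(y)\}$. Right-continuity gives $v(x)\ge a(y)$. If $x>-\xi$, then $z(r)<v(r)<a(y)$ for $-\xi\le r<x$. Thus $a(u(x))<z(x)\le a(y)$, and $u(x)<y$. So the construction applies, and (16) gives the lower bound in (iii).

**Step 5: proof of (ii).** We have $v(x)>a(x)\to\infty$, so the levels are unbounded. The maximizers in $A_b(x,z(x))$ are the zeros of the non-negative function
$$s\mapsto\frac1{b(s)}-\frac{x-s}{k+z\,(x-s)},\qquad s<x,\quad b(s)>0.$$
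If $1/l'$ is convex, this function is strictly convex and has only one zero. The limits $w(x-)$ and $w(x+)$ are both maximizers, so they agree. Hence $v$ is continuous, which proves (ii). □

### 5.2 Proof of Theorem 2.4

Let $\mathcal V$ be the space of hedges which are square integrable martingales. Their terminal values form a closed subspace of $L^2$.

**Step 1: a bound from orthogonality.** Let $a$ be an increasing homeomorphism of $\mathbb R$, and let $V\in\mathcal V$. Suppose that $Z=a(H+V_T)$ belongs to $L^2$ and is orthogonal to $\mathcal V$. We claim that $V$ satisfies (8).

Take $\xi=0$ and $b=a(\cdot+B)$. Orthogonality supplies both first order conditions used in the proof of Lemma 2.1(ii). In that proof and in Step 2 above, the signs of $v$ and $z$ mattered only because they multiplied the mean of an increment of $X$. These means now vanish.

Lemma 2.2 applies with $x_-=-\infty$, so (14) holds with its last factor equal to $1$. For $y\ge B$, take $x=y-B$. By (7),
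$$\mathbb P(V_T\ge y)\le G(y-B)\le e^{1-y/B}.$$
For $y<B$ the bound is trivial. The lower tail follows by applying this to $-V$, $B-H$ and $x\mapsto-a(B-x)$.

**Step 2: penalization.** Fix a hedge $V'$. For $V\in\mathcal V$, set
$$g_V(r)=\big(\mathbb E[(H+V_T-r)_+]-\mathbb E[(H+V'_T-r)_+]\big)_+,\qquad \psi(V)=\int g_V(r)^2e^{-|r|}dr .$$
The functional $\psi$ is convex and continuous on $\mathcal V$.

Its infimum is zero. In case (C), stop $V'$ when $|V'|$ reaches $j$. The terminal values converge almost surely, and their positive parts are uniformly integrable by the submartingale property. In case (D), cancel the position whenever $\mathbb E[(\Delta V'_t)^2|\mathcal F_{t-1}]>j$. The terminal values then converge in $L^1$. In both cases $\psi\to0$ by dominated convergence.

Let $V^n$ minimize $\mathbb E[(H+V_T)^2]+n\psi(V)$ over $\mathcal V$. The law of $H+V^n_T$ has at most countably many atoms, so we may differentiate under the integral. The first order condition says that $a_n(H+V^n_T)$ is orthogonal to $\mathcal V$, where
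$$a_n(x)=x+n\int_{-\infty}^xg_{V^n}(r)e^{-|r|}dr .$$
By Step 1, every $V^n$ satisfies (8). In particular, the sequence is bounded in $L^2$.

Comparison with any fixed $U\in\mathcal V$ gives $\limsup\psi(V^n)\le\psi(U)$, so $\psi(V^n)\to0$. A weak limit $V$ of a subsequence therefore has $\psi(V)=0$, which means that $V$ dominates $V'$.

Comparison with this $V$ gives $\mathbb E[(H+V^n_T)^2]\le\mathbb E[(H+V_T)^2]$. The subsequence thus converges strongly, and (8) passes to the limit. This proves (i).

**Step 3: optimal shortfall hedges.** Let $V'$ be an optimal shortfall hedge, and let $V$ be given by (i). Then $V$ also solves $(P_{\xi^*})$. By strict convexity, the two residual losses coincide wherever one of them exceeds $x_-$. By (2), this includes the event $\{V'_T\ge B\}$. This proves (ii).

**Step 4: sharpness.** Let $\delta=y/n<B/2$ and $\epsilon>0$. Choose $l$ satisfying Assumption 2.1, with $l'(0)=1$ and
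$$l'((i+1)\delta)-l'(i\delta)=\epsilon^i,\qquad 0\le i\le n.$$

With $\xi=0$, run a staircase through the corners $(i\delta,\,l'((i+1)\delta))$, $0\le i\le n$. From each corner, move first vertically, with stopping point on the graph of $a$, and then horizontally, with stopping point on the graph of $b$.

A vertical move continues with probability $1/(1+\epsilon)$. A horizontal move continues with probability $(B-2\delta)/(B-\delta)$. In the market given by Step 3 of appendix 5.1, the optimal hedge therefore satisfies
$$\mathbb P(V_T\ge y)\ge(1+\epsilon)^{-n}\Big(\frac{B-2\delta}{B-\delta}\Big)^n .$$
This tends to $e^{-y/B}$ when $\epsilon=n^{-2}$ and $n\to\infty$. Any hedge which dominates $V$ also solves $(P_0)$, and so has the same terminal value. □
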